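# User Scheduling for Massive MIMO with a Sharp Regret Bound That Is Uniform in the Number of Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract:** A base station can learn which users have the strongest channels while it serves them. Dou et al. treated this task as a combinatorial multi-armed bandit (CMAB) with the channel energy as reward, and bounded the regret after $T$ slots by $O(\ln T)$. This paper identifies the leading term of the regret, also when the number of antennas grows with $T$. The channel estimates are assumed to be independent zero-mean complex Gaussian vectors with unknown, time-invariant covariances $\Sigma_k$. First, we construct an upper confidence bound (UCB) from the centered Gram matrix of each user's estimates. Its regret is at most $(1+\varepsilon)\sum_k\Delta_k\ln T/J_k$ plus a remainder, where $\Delta_k$ is the gap of a suboptimal user, $D_k$ is its Burnetas–Katehakis information number, and
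$$J_k=\min\Big\{D_k,\ \tfrac12\ln\big(1+\Delta_k^2\ln T/\|\Sigma_k\|_F^2\big)\Big\}.$$
The remainder does not depend on $T$ and involves the covariances only through their traces and Frobenius norms. Second, we prove a lower bound with the same leading term. It holds for policies that are uniformly good over all covariances, when the number of users and the ratio of the energy scale to the smallest gap are $T^{o(1)}$. Examples with growing arrays show that the classical formula can understate the regret of such policies by an unbounded factor, and that those observing only energies can lose an unbounded factor.

**Keywords:** massive MIMO; user scheduling; multi-armed bandit; regret; Gram matrix

## 1. Introduction

A massive multiple-input multiple-output (MIMO) cell usually contains more users than the base station (BS) can train in one slot. The BS must therefore choose users before it knows their channels, and it learns only about those it chooses. Bandit methods suit this situation. Dou et al. [1] applied them to user scheduling, and Song et al. [2] to beamforming. The scheduler of [1] ranks users by their average channel energy plus a bonus built from known bounds on the path powers. Theorem 1 of [1] states that its regret is $O(\ln T)$. However, it does not identify the best coefficient or say how that coefficient depends on the array size.

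For general CMAB problems with bounded rewards, Gai et al. [3] obtained logarithmic regret, and Kveton et al. [4] gave bounds that are tight up to constant factors. Exact coefficients go back to Lai and Robbins [5]. Anantharam et al. extended them to multiple plays [6], and Burnetas and Katehakis to multiparameter models [7]. Cappé et al. gave a finite-time analysis of the Kullback–Leibler (KL) index [8]. With multiple plays, Komiyama et al. attained the exact coefficient for Bernoulli rewards [9], and Luedtke et al. for one-parameter exponential families and finitely supported rewards [10]. The energy of a multipath channel with unknown path powers is not covered by [9,10].

Other work treats richer reward classes with a single play. Cowan et al. solved the case of normal rewards with unknown variances [11]. Lattimore proved a scale-free bound, up to a constant factor, under bounded kurtosis [12]. Panda and Agrawal proved the asymptotic optimality of a generalized KL index [13]. Ramdas characterized the reward classes on which one policy attains the Burnetas–Katehakis bound at every instance [14]. However, the exact coefficients in these works concern a fixed instance as $T\to\infty$. In massive MIMO, a weak user is observed about $\ln T$ times, while its covariance has $M^2$ parameters. In the experiments of [1], $M$ is 64 or 128 and $\ln T$ is about 7. A limit with $M$ fixed does not describe the case of fewer samples than antennas.

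This paper keeps the selection rule of [1] and replaces its index by one that uses whole channel vectors and needs no channel parameters. Theorem 1 bounds the regret at every horizon, with constants that do not depend on $M$. For a fixed instance, it gives the Burnetas–Katehakis coefficient. For large arrays, a second information rate appears, because a strong path that happens to be faded in all available samples can remain hidden in the sampling noise. Theorem 2 shows that this rate is unavoidable for uniformly good policies on instances with condition number $T^{o(1)}$. To our knowledge, neither bound has appeared before.

## 2. Preliminaries

### 2.1. System Model

A BS with $M$ antennas schedules a set $\mathcal A_t$ of $m$ out of $K$ users in slot $t$, where $1\le m<K$. For each scheduled user, it obtains a channel estimate in $\mathbb C^M$. We assume that the successive estimates $y_{k,1},y_{k,2},\dots$ of user $k$ have law $CN(0,\Sigma_k)$, and that all estimates are independent. The multipath model of [1], with steering vectors $\mathbf a(\theta)$ and estimation noise of variance $\sigma^2\ge0$, corresponds to
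$$\Sigma_k=\sum_l\sigma_{k,l}^2\,\mathbf a(\theta_{k,l})\mathbf a(\theta_{k,l})^*+\sigma^2I .$$
We allow $\Sigma_k$ to be any unknown nonzero positive semidefinite matrix. The reward $\|y_{k,n}\|^2$ has mean $\mu_k=\operatorname{tr}\Sigma_k$ and standard deviation $v_k=\|\Sigma_k\|_F$. The estimation noise adds the same amount to every mean, so it does not alter the gaps between users.

Throughout, $\|A\|$ is the operator norm and $s_1(A)\ge s_2(A)\ge\cdots$ are the singular values, padded with zeros. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

### 2.2. The Regret of the CMAB

Users are base arms and $\mathcal A_t$ is the super arm. For notation only, order the users so that $\mu_1\ge\dots\ge\mu_K$, and put $\Delta_k=\mu_m-\mu_k$ for $k>m$. The regret is $R(T)=T\sum_{j\le m}\mu_j-\mathbb E\sum_{t\le T}\sum_{k\in\mathcal A_t}\mu_k$. As in [10], it splits into two nonnegative parts:
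$$R(T)=\mathbb E\sum_{t\le T}\Big[\sum_{k>m,\ k\in\mathcal A_t}\Delta_k+\sum_{j\le m,\ j\notin\mathcal A_t}(\mu_j-\mu_m)\Big].\tag{1}$$
We assume $\mu_1>\mu_K$, since otherwise $R(T)=0$. Other ties are allowed. Let $\gamma$ be the smallest positive difference between two means, and define the condition number
$$\kappa=K\big(\mu_1-\mu_K+\max_kv_k\big)/\gamma\ \ge K\ge2 .$$

A policy is *uniformly good* if, for each $\alpha>0$, there is a $p_\alpha$ such that $R(T)\le\gamma\kappa^{p_\alpha}T^\alpha$ for all instances and all $T\ge3$. This strengthens the consistency condition of [5], in the spirit of [15]. Consistency at each fixed instance would place no restriction on instances that change with $T$.

### 2.3. Standard Inequalities

**(F1)** If $\chi_i$ are independent standard exponential variables, $a_i\in\mathbb R$ and $z>0$, then [16]
$$P\Big(\sum_ia_i(\chi_i-1)>\sqrt{2z}\,\|a\|_2+z\max_i(a_i)_+\Big)\le e^{-z}.$$

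**(F2)** If $g_i$ are independent $CN(0,I_n)$ vectors, then with probability at least $1-2e^{-z}$,
$$\Big\|\sum_ia_i(g_ig_i^*-I)\Big\|\le C\big(\|a\|_2\sqrt{n+z}+\|a\|_\infty(n+z)\big).$$
This follows from (F1) at level $z+5n$ on a $1/4$-net of the unit sphere with at most $9^{2n}$ points [17].

**(F3)** A polynomial $Z$ of degree at most four in Gaussian variables satisfies $\|Z\|_{L^{10}}\le C\|Z\|_{L^1}$ [18].

**(F4)** A log-concave density on $\mathbb R$ with variance $v^2$ is bounded by $1/v$ [19].

**(F5)** For every event $\mathcal E$, $P(\mathcal E)\ln(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\ln2$ [15].

## 3. Gram Matrix User Scheduling Scheme

### 3.1. The Information Rate of a User

For $u\ge0$, let
$$\varphi(u)=\ln(1+u)-\frac u{1+u}=\int_0^u\frac{w\,dw}{(1+w)^2},\qquad\psi=\varphi^{-1}.$$
The two expressions for $\varphi$ give
$$\frac{u^2}{2(1+u)^2}\le\varphi(u)\le\frac{\ln(1+u^2)}2\le\frac{u^2}2,\qquad e^c-1\le\psi(c)\le\min\{1,\sqrt{2c}\}\,e^{c+1}.\tag{2}$$
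For a Hermitian matrix $A$ and $c\ge0$, define the bonus
$$B(A,c)=\max\Big\{\sum_iu_is_i(A):\ u_i\ge0,\ \sum_i\varphi(u_i)\le c\Big\}.\tag{3}$$
By von Neumann's trace inequality, $B(A,c)$ is also the maximum of $\operatorname{tr}(WA)$ over Hermitian $W$ with $\sum_i\varphi(s_i(W))\le c$. In particular, it is convex in $A$. We write $\mathrm{KL}(\Sigma\|\tilde\Sigma)$ for the divergence between $CN(0,\Sigma)$ and $CN(0,\tilde\Sigma)$.

**Lemma 1.**

*(i) Every feasible $u$ in (3) has $\|u\|_2\le\psi(c)$, and*
$$\max\{\sqrt{2c}\,\|A\|_F,\ \psi(c)\|A\|\}\le B(A,c)\le\psi(c)\|A\|_F .$$

*(ii) If $0<c\le\tilde c$, then $\sqrt{\tilde c/c}\,B(A,c)\le B(A,\tilde c)\le e^{(\tilde c-c)/\min\{c,1/4\}}B(A,c)$.*

*(iii) Let $u$ be a nonincreasing maximizer in (3), let $q$ be the number of its entries above $a>0$, and let $c_0=\sum_{i>q}\varphi(u_i)$. Then $q\le c/\varphi(a)$, $\sum_{i\le q}u_i\le\sqrt{c/\varphi(a)}\,\psi(c)$, and*
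$$B(A,c)\le\sum_{i\le q}u_is_i(A)+(1+a)\Big(2c_0\sum_{i>q}s_i(A)^2\Big)^{1/2}\le\sqrt{\frac c{\varphi(a)}}\,\psi(c)\|A\|+(1+a)\sqrt{2c}\,\|A\|_F .\tag{4}$$

*(iv) If $\Sigma,\tilde\Sigma\succeq0$ have the same range, then $\operatorname{tr}\tilde\Sigma\le\operatorname{tr}\Sigma+B(\Sigma,\mathrm{KL}(\Sigma\|\tilde\Sigma))$.*

**Proof.** The function $w\mapsto\varphi(\sqrt w)$ is concave and vanishes at zero. Hence $\varphi(\|u\|_2)\le\sum_i\varphi(u_i)$, and $\varphi(\rho u)\le\rho^2\varphi(u)$ for $\rho\ge1$. These give the upper bounds in (i) and the first inequality in (ii). For the lower bounds in (i), take $u_i=\sqrt{2c}\,s_i(A)/\|A\|_F$ or $u=(\psi(c),0,\dots)$.

For the second inequality in (ii), let $u$ be optimal for $\tilde c$. Put $h(s)=\sum_i\varphi(e^{-s}u_i)$ and $w_i=e^{-s}u_i/(1+e^{-s}u_i)$. Then $-h'=\sum_iw_i^2$ and $h=\sum_i(-\ln(1-w_i)-w_i)$. Since $-\ln(1-w)-w\le w^2$ on $[0,1/2]$, we have $-h'\ge\min\{h,1/4\}$. Thus $h(s)\le c$ at $s=(\tilde c-c)/\min\{c,1/4\}$, so $e^{-s}u$ is feasible for $c$.

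Part (iii) follows from Cauchy–Schwarz, part (i), and $u_i^2\le2(1+a)^2\varphi(u_i)$ for $i>q$.

For (iv), write $\tilde\Sigma=\Sigma^{1/2}V\Sigma^{1/2}$ on the common range, and let $\omega_i$ be the eigenvalues of $V$. Then $\mathrm{KL}(\Sigma\|\tilde\Sigma)=\sum_i(\ln\omega_i+1/\omega_i-1)\ge\sum_i\varphi((\omega_i-1)_+)$. Also $\operatorname{tr}\tilde\Sigma-\operatorname{tr}\Sigma\le\operatorname{tr}((V-I)_+\Sigma)$, so the matrix form of (3) applies. $\square$

Let $\Sigma\ne0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, trace $\mu$ and Frobenius norm $v$. By (i) and (ii), for each $\Delta>0$ there is a unique $D=D(\Sigma,\Delta)$ with $B(\Sigma,D)=\Delta$. By (iv),
$$D(\Sigma,\Delta)=\min\{\mathrm{KL}(\Sigma\|\tilde\Sigma):\operatorname{tr}\tilde\Sigma\ge\mu+\Delta\},$$
the minimum being attained by replacing $\lambda_i$ with $\lambda_i(1+u_i)$ for an optimal $u$. Thus $D$ is the information number of [7]. For $\ell\ge1$, define
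$$J(\Sigma,\Delta,\ell)=\min\Big\{D(\Sigma,\Delta),\ \frac12\ln\Big(1+\frac{\ell\Delta^2}{v^2}\Big)\Big\},\qquad H=1+\frac{v^2}{\Delta^2}.\tag{5}$$
Lemma 1(i) and (2) give
$$\frac1{4H}\le\varphi\Big(\frac\Delta v\Big)\le J\le D\le\min\Big\{\frac{\Delta^2}{2v^2},\ \frac12\ln\Big(1+\frac{\Delta^2}{\lambda_1^2}\Big)\Big\}.\tag{6}$$
With $J_k=J(\Sigma_k,\Delta_k,\ln T)$, the leading term and the remainder of our bound are
$$\Lambda(T)=\sum_{k:\,\mu_k<\mu_m}\frac{\Delta_k\ln T}{J_k},\qquad\Xi=\ln\kappa\sum_{k>m}\Big(\mu_1-\mu_k+\frac{v_k^2}{\Delta_k+\gamma}\Big).\tag{7}$$

### 3.2. A Confidence Bound from the Centered Gram Matrix

Consider one user with $n\ge2$ samples $Y=[y_1,\dots,y_n]$ from $CN(0,\Sigma)$. The sample covariance $S=YY^*/n$ and the Gram matrix $\Gamma=Y^*Y/n$ have the same nonzero eigenvalues and the same trace $\hat\mu$. For an $n\times n$ matrix $A$, put $A^\circ=A-(\operatorname{tr}A/n)I$.

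Our confidence bound is $\hat\mu+B(\Gamma^\circ,c)$. Without the centering, it would be the KL index of [7,8] for this model. The centering removes a bias that is large when $M\gg n$. Bai and Saranadasa used the same correction to estimate $\operatorname{tr}\Sigma^2$ [20].

In the eigenbasis of $\Sigma$, we have $\Gamma=\frac1n\sum_i\lambda_ig_ig_i^*$ with independent $g_i\sim CN(0,I_n)$. So the law of $\Gamma$ is unitarily invariant, and (F1) gives
$$P(\mu-\hat\mu>v\sqrt{2c})\le e^{-nc}.\tag{8}$$
*Splitting at $\delta$* means writing $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ collects the $r\le\delta^{-2}$ terms with $\lambda_i>\delta v$. The two parts are independent. Primes on $\Sigma,S,\mu,v$ refer to the corresponding part.

The next lemma uses the classical Chernoff argument for convex sets, see [21].

**Lemma 2.** *For $c>0$, $P(\hat\mu+B(\Gamma,c)\le\mu)\le e^{-nc}$.*

**Proof.** Restrict to the range of $\Sigma$. The event says that $S$ lies in the compact convex set $\mathcal C=\{A\succeq0:\operatorname{tr}A+B(A,c)\le\mu\}$. This set contains small multiples of $I$, so $\mathrm{KL}(\cdot\|\Sigma)$ has a positive definite minimizer $S_0$ on it. Lemma 1(iv) gives $B(S_0,c)\le\mu-\operatorname{tr}S_0\le B(S_0,\mathrm{KL}(S_0\|\Sigma))$. Hence $\mathrm{KL}(S_0\|\Sigma)\ge c$.

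Let $\Theta=\Sigma^{-1}-S_0^{-1}$. First-order optimality gives $\operatorname{tr}(\Theta A)\ge\operatorname{tr}(\Theta S_0)$ on $\mathcal C$. Since $\mathbb Ee^{y_1^*\Theta y_1}=\det(\Sigma^{-1}S_0)$, Markov's inequality gives $P(S\in\mathcal C)\le e^{-n\mathrm{KL}(S_0\|\Sigma)}$. $\square$

**Lemma 3.** *(a) Let $z>0$ and $\xi=C(1+z/n)(\lambda_1+v/\sqrt n)$. With probability at least $1-6e^{-z}$, we have $\|\Gamma^\circ\|\le\xi$ and $\|\Gamma^\circ\|_F\ge v-\xi$.*

*(b) For $b>0$, $P(\|\Gamma^\circ\|\le b)\le\big(22b/\max\{\lambda_1,v/n\}\big)^{n-1}$.*

**Proof.** (a) The first bound follows from (F2), since $\|\Gamma^\circ\|\le2\|\Gamma-(\mu/n)I\|$.

For the second, let $Z_j=\sum_{i<j}|y_i^*y_j|^2$, and let $A_j$ be the leading $(j-1)\times(j-1)$ block of $Y^*\Sigma Y=\sum_i\lambda_i^2g_ig_i^*$. Given $y_1,\dots,y_{j-1}$, the mean of $e^{-\theta Z_j}$ is $\det(I+\theta A_j)^{-1}$. So $\prod_je^{-\theta Z_j}\det(I+\theta A_j)$ has mean one for each fixed $\theta>0$. Apply Markov's inequality, (F2) and (F1), using $\sum_i\lambda_i^4\le\lambda_1^2v^2$. Outside an event of probability $4e^{-z}$,
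$$\theta\sum_jZ_j\ge\sum_j\ln\det(I+\theta A_j)-z,\qquad\max_j\|A_j\|\le\rho:=C\big(v^2+\lambda_1^2(n+z)\big),$$
$$\sum_j\operatorname{tr}A_j=\sum_i(n-i)\,y_i^*\Sigma y_i\ge\binom n2v^2-\sqrt{2z}\,n^{3/2}\lambda_1v .$$
Use $\ln\det(I+\theta A_j)\ge\theta\operatorname{tr}A_j/(1+\theta\rho)$ with $\theta=\sqrt{z/\rho}/(nv)$. This yields
$$\|\Gamma^\circ\|_F^2\ge\frac2{n^2}\sum_jZ_j\ge v^2-\frac{v^2}n-\frac{3v\sqrt{z\rho}}n-2\sqrt{\frac{2z}n}\,\lambda_1v\ge v^2-v\xi,$$
which implies $\|\Gamma^\circ\|_F\ge v-\xi$.

(b) If $\|\Gamma^\circ\|\le b$, its diagonal shows that $|\,\|y_j\|^2-\|y_1\|^2|\le2nb$ for all $j$. The energies are sums of independent exponential variables, so their density is log-concave. By (F4), the probability is at most $(4nb/v)^{n-1}$.

Next fix $g_2,g_3,\dots$, and suppose that some value $\tilde g$ of $g_1$ gives $\|\Gamma^\circ\|\le b$. For any other such value $g$, the matrix $A=gg^*-\tilde g\tilde g^*$ satisfies $\|A^\circ\|\le2nb/\lambda_1$. Its smallest eigenvalue is nonpositive, so its largest is at most $4nb/\lambda_1$. Hence the projection of $g$ on a fixed $(n-1)$-dimensional space orthogonal to $\tilde g$ has squared norm at most $4nb/\lambda_1$. This has probability at most $(4nb/\lambda_1)^{n-1}/(n-1)!\le(8eb/\lambda_1)^{n-1}$. $\square$

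We now show that the confidence bound is valid in every dimension.

**Proposition 1.** *There is an absolute $x_0$ such that, for all $x\ge x_0$, $n\ge2$ and $\Sigma\ne0$,*
$$P\Big(\hat\mu+B\Big(\Gamma^\circ,\frac x{n-1}\Big)<\mu\Big)\le\exp\big(-x+x(\ln x)^{-1/3}\big).$$

**Proof.** Scale so that $v=1$. Put $c=x/(n-1)$, $L=\ln x$ and $\eta=L^{-2/5}$. It suffices to bound the probability by $(x+9)e^{-(1-4\eta)x}$ for large $x$. All estimates below are uniform in $n$ and $\Sigma$.

*Case 1: either $c\ge L^2$, or $c\ge\sqrt L$ and $\lambda_1\ge L^{-3}$.* By (8), $\mu-\hat\mu\le\sqrt{2c}$ except with probability $e^{-x}$. Failure then requires $\|\Gamma^\circ\|\le\sqrt{2c}/\psi(c)$, by Lemma 1(i). Lemma 3(b) bounds the probability of this by
$$\big(C\sqrt c\,\min\{n,1/\lambda_1\}\,e^{-c}\big)^{n-1}.$$
Since $n\le x+1$, in both alternatives $\ln(C\sqrt c\min\{n,1/\lambda_1\})/c\le C\ln L/\sqrt L\le\eta$. The display is therefore at most $e^{-(1-\eta)x}$.

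*Case 2: $\sqrt L\le c<L^2$ and $\lambda_1<L^{-3}$.* In Lemma 3(a) with $z=x$, we have $\xi\le CL^2(L^{-3}+L/\sqrt x)\le\eta$. Hence $B(\Gamma^\circ,c)\ge(1-\eta)\sqrt{2c}$ except with probability $6e^{-x}$. By (8), the failure probability is at most $6e^{-x}+e^{-(1-\eta)^2x}$.

*Case 3: $c<\sqrt L$.* Here $n>x/\sqrt L$ and $e^c=x^{o(1)}$. Split at $\delta=x^{-1/8}$, so that $r/n\le x^{-3/4}\sqrt L$. Define
$$X_1=\min\{s\ge0:\operatorname{tr}\Gamma'+B(\Gamma',s)\ge\mu'\},\qquad X_2=\frac{(\mu''-\operatorname{tr}\Gamma'')_+^2}{2v''^2},$$
with $X_i=0$ if the corresponding part is zero. By Lemma 2 and (8), the independent variables $nX_1,nX_2$ are stochastically dominated by standard exponential variables. Thus $X_1+X_2\le(1-4\eta)c$ except with probability $(1+x)e^{-(1-4\eta)x}$. Put
$$c_i=X_i+2\eta c,\qquad b=B(\Gamma',c_1)+\sqrt{2c_2}\,v''.$$
On the event just described, $c_1+c_2\le c$ and $X_i\le(1-2\eta)c_i$. Lemma 1(ii) then gives
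$$\mu-\hat\mu\le B(\Gamma',X_1)+\sqrt{2X_2}\,v''\le(1-\eta)b.\tag{9}$$

Let $W\succeq0$ attain $B(\Gamma',c_1)$ and be supported on the range of $\Gamma'$. Let $\Pi$ project onto the orthogonal complement of that range. Both depend only on $\Gamma'$. Add to $W$ the positive multiple of $\Pi\Gamma^\circ\Pi$ with Frobenius norm $\sqrt{2c_2}$, or nothing if this block vanishes. By (2), the sum is feasible for $B(\Gamma^\circ,c)$. Therefore
$$B(\Gamma^\circ,c)\ge B(\Gamma',c_1)-\frac{\operatorname{tr}W\operatorname{tr}\Gamma'}n+\operatorname{tr}(W^\circ\Gamma'')+\sqrt{2c_2}\,\|\Pi\Gamma^\circ\Pi\|_F .\tag{10}$$
We estimate the last three terms.

- Averaging over permutations of the $r$ weights of $W$ gives $\operatorname{tr}W\operatorname{tr}\Gamma'\le rB(\Gamma',c_1)$.
- Given $\Gamma'$, the variable $\operatorname{tr}(W^\circ\Gamma'')$ is a centered sum of independent exponential variables. Its coefficients are $\lambda_i\omega_j/n$, where $\lambda_i\le\delta$ and $\omega_j$ are the eigenvalues of $W^\circ$. By (F1), it is at least $-\|W\|_F(\sqrt{2x}+\delta x)/n$ except with probability $e^{-x}$. As $\|W\|_F\le\psi(c)\le\sqrt{2c}\,e^{c+1}$, this is at least $-\sqrt c\,x^{-1/8+o(1)}$.
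- Given $\Gamma'$, the compression of $\Gamma''$ by $\Pi$ is distributed as $1-r/n$ times the Gram matrix of $n-r$ samples from $CN(0,\Sigma'')$. The compression of $\Gamma^\circ$ differs from it by a multiple of the identity, and centering minimizes the Frobenius norm over such shifts. By Lemma 3(a), $\|\Pi\Gamma^\circ\Pi\|_F\ge v''-x^{-1/8+o(1)}$ except with probability $6e^{-x}$.

For large $x$, (10) becomes
$$B(\Gamma^\circ,c)\ge(1-\eta/2)b-\sqrt c\,x^{-1/9}.\tag{11}$$

It remains to bound $b$ from below. If $r>0$, put $p_i=\lambda_i^2/v'^2$ and $Z=\sum_{i\le r}p_i\|g_i\|^2/n$. Then $\|\Gamma'\|_F\ge\operatorname{tr}(S'\Sigma')/v'=v'Z$, and $\mathbb Ee^{-\theta nZ}=\prod_i(1+\theta p_i)^{-n}\le\theta^{-n}$. Taking $\theta=e^{c+1}$ shows that $Z\ge e^{-c-1}$ except with probability $e^{-x}$. Since $v'+v''\ge1$, Lemma 1(i) gives
$$b\ge2\sqrt{\eta c}\,(\|\Gamma'\|_F+v'')\ge2\sqrt{\eta c}\,e^{-c-1}=\sqrt c\,x^{-o(1)},$$
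and this also holds if $r=0$. With (9) and (11), we obtain $B(\Gamma^\circ,c)\ge(1-\eta)b\ge\mu-\hat\mu$. The excluded events have total probability at most $(1+x)e^{-(1-4\eta)x}+8e^{-x}$. $\square$

The next result shows that the bound is also narrow enough.

**Proposition 2.** *Let $\varepsilon\in(0,1)$, $\Delta>0$ and $\ell\ge1$, and let $J,H$ be as in (5). For $n\ge\max\{2,\ell/J\}$,*
$$P\big(\hat\mu+B(\Gamma^\circ,(1-\varepsilon)J)\ge\mu+\Delta\big)\le C_\varepsilon(H/n)^5 .$$

**Proof.** Put $c=(1-\varepsilon)J$ and $a=\varepsilon/8$. Let $\tau\in(0,a/2]$ depend only on $\varepsilon$. We first show that the following hold except with probability $C_\varepsilon(H/n)^5$:
$$\hat\mu-\mu\le\tau\Delta,\quad\|\Gamma^\circ\|_F^2\le(1+\tau)v^2,\quad\|\Gamma^\circ\|\le C\Big(\lambda_1+\frac v{\sqrt n}\Big),\quad\max_i|s_i(\Gamma^\circ)-\lambda_i|\le\tau v.\tag{12}$$
Since $H\ge1$, we may assume that $n$ exceeds a constant depending on $\varepsilon$.

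The first bound follows from $\operatorname{Var}\hat\mu=v^2/n$, (F3) and Markov's inequality for tenth moments. For the second, note that
$$n^2\|\Gamma^\circ\|_F^2\le\sum_{i\ne j}|y_i^*y_j|^2+\sum_i(\|y_i\|^2-\mu)^2 .$$
Each of the $n^2$ summands has mean $v^2$ and, by (F3), variance at most $Cv^4$. Each is independent of all but at most $4n$ others. The sum thus has variance at most $Cn^3v^4$, and (F3) applies again. The third bound is Lemma 3(a) with $z=n$.

For the fourth, split at a small $\delta$. Since $\mathbb E\|S'-\Sigma'\|_F^2=\mu'^2/n\le rv^2/n$, (F3) gives $\|S'-\Sigma'\|_F\le\delta v$ with the required probability. Apply Lemma 3(a) to $\Gamma''$ with $z=n$, and Weyl's inequality to $\Gamma^\circ=\Gamma'-(\operatorname{tr}\Gamma'/n)I+(\Gamma'')^\circ$. This gives
$$|s_i(\Gamma^\circ)-\lambda_i|\le2\delta v+2\sqrt r\,v/n+C(\delta+n^{-1/2})v,$$
which is at most $\tau v$ if $\delta$ is a small multiple of $\tau$ and $n$ is large.

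Now assume (12). By (6), $\sqrt{2c}\,v\le\sqrt{1-\varepsilon}\,\Delta$. Also $(1+a)\sqrt{1-\varepsilon}\le1-3a$.

Suppose first that $J\ge J_0$, where $J_0\ge1$ depends only on $\varepsilon$. By (5) and (6), $\max\{\lambda_1,v/\sqrt\ell\}\le2\Delta e^{-J}$. Since $n\ge\ell/J$, we get $\|\Gamma^\circ\|\le C\sqrt J\,e^{-J}\Delta$. The last bound in (4) yields
$$\hat\mu-\mu+B(\Gamma^\circ,c)\le\Big(\tau+\frac{CJe^{-\varepsilon J}}{\sqrt{\varphi(a)}}+(1-3a)(1+\tau)\Big)\Delta<\Delta$$
for large $J_0$, chosen independently of $\tau$.

Suppose next that $J<J_0$, and apply Lemma 1(iii) to $\Gamma^\circ$. Then $q\le C_\varepsilon$ and $\sum_{i\le q}u_i\le C_\varepsilon\sqrt c$, with constants independent of $\tau$. By (12), $\sum_{i>q}s_i(\Gamma^\circ)^2\le\sum_{i>q}\lambda_i^2+(2q+1)\tau v^2$. Hence
$$B(\Gamma^\circ,c)\le(1+a)\Big[\sum_{i\le q}u_i\lambda_i+\Big(2c_0\sum_{i>q}\lambda_i^2\Big)^{1/2}\Big]+C_\varepsilon\sqrt{\tau c}\,v .$$
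The bracket is at most $B(\Sigma,c)$: keep $u_1,\dots,u_q$ and take the remaining weights proportional to $\lambda_i$, with Euclidean norm $\sqrt{2c_0}$. Lemma 1(ii) gives $B(\Sigma,c)\le\sqrt{1-\varepsilon}\,\Delta$. Thus $\hat\mu-\mu+B(\Gamma^\circ,c)\le(\tau+1-3a+C_\varepsilon\sqrt\tau)\Delta<\Delta$ for small $\tau$. $\square$

### 3.3. Gram UCB User Scheduling Algorithm

Let $\hat\mu_{k,n}$ and $\Gamma_{k,n}$ be computed from the first $n\ge2$ estimates of user $k$. For $z\ge e$, put $f(z)=z+z(\ln z)^{-1/4}$, so that $1\le f'\le2$. Define
$$x_{t,n}=f\big(\ln(tn^2K^2)\big),\qquad U_{k,n}(t)=\hat\mu_{k,n}+B\Big(\Gamma_{k,n}^\circ,\frac{x_{t,n}}{n-1}\Big).\tag{13}$$
This quantity is nondecreasing in $t$. Dividing by slightly less than $n$ follows the treatment of unknown variances in [11].

> **Algorithm 1: Gram UCB user scheduling in slot $t$**
>
> **Input:** the $n_k(t)$ estimates of each user $k$ collected before slot $t$.
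>
> 1. Set $U_k(t)=\infty$ if $n_k(t)<2$.
> 2. Otherwise, set $U_k(t)=\min_{2\le n\le n_k(t)}U_{k,n}(t)$.
> 3. Let $\mathcal A_t$ consist of $m$ users with the largest $U_k(t)$, breaking ties arbitrarily.
>
> **Output:** $\mathcal A_t$.

**Theorem 1.** *For each $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$ with the following property. In the model of Section 2, for all $K,m,M,\Sigma_1,\dots,\Sigma_K$ and all $T\ge3$, Algorithm 1 satisfies*
$$R(T)\le(1+\varepsilon)\Lambda(T)+C_\varepsilon\,\Xi .$$

**Proof.** *Step 1: the indices are optimistic.* Let $\mathcal G_t$ be the event that $U_{k,n}(t)\ge\mu_k$ for all $k$ and all $n\ge2$. If $x=f(z)$ and $z$ is large, then $x-x(\ln x)^{-1/3}\ge z+2\ln z$. Proposition 1, with $C$ enlarged to cover bounded $z$, gives
$$P(U_{k,n}(t)<\mu_k)\le\frac C{tn^2K^2\ln^2(16t)} .$$
Hence $\sum_tP(\mathcal G_t^c)\le C/K$. A slot costs at most $K(\mu_1-\mu_K)$, so the slots in which $\mathcal G_t$ fails contribute at most $C\Xi$.

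On $\mathcal G_t$, pair each scheduled $k>m$ with a distinct unscheduled $j\le m$. Every pair satisfies
$$U_k(t)\ge U_j(t)\ge\mu_j .\tag{14}$$

*Step 2: the first sum in (1).* Fix a user $k$ and $\Delta>0$. Put $\ell=\ln T$, and take $J,H$ from (5). For $\varepsilon'>0$, we have $x_{T,n}\le(1+\varepsilon')\ell+C_{\varepsilon'}\ln(nK)$. Since $1/J\le4H$, and $C_{\varepsilon'}H\ln(nK)\le\varepsilon'n+C'_{\varepsilon'}H\ln(KH)$, a small choice of $\varepsilon'$ gives $x_{T,n}/(n-1)\le(1-\varepsilon')J$ whenever
$$n\ge n_*:=(1+\varepsilon)\ell/J+C_\varepsilon H\ln(KH).$$
Proposition 2 therefore gives
$$P(U_{k,n}(T)\ge\mu_k+\Delta)\le C_\varepsilon(H/n)^5\qquad(n\ge n_*).\tag{15}$$

Let $N_k(w,T)$ count the slots $t\le T$ with $k\in\mathcal A_t$ and $U_k(t)\ge w$. These slots have distinct values of $n_k(t)$, so $N_k(w,T)\le2+\sum_{n\ge2}\mathbf 1\{U_{k,n}(T)\ge w\}$. Summing (15) yields
$$\mathbb EN_k(\mu_k+\Delta,T)\le(1+\varepsilon)\frac{\ln T}J+C_\varepsilon H\ln(KH).\tag{16}$$
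If $\Delta\ge\gamma/2$, then $H\le2\kappa^2$. By (14), and (16) with $\Delta=\Delta_k>0$, the first sum in (1) contributes at most $(1+\varepsilon)\Lambda(T)+C_\varepsilon\Xi$.

It remains to bound the second sum in (1) independently of $T$. From now on, we use (15) and (16) with $\varepsilon=1/2$. Let $t_0=\lceil C_0\kappa^{12}\rceil$, where $C_0$ is a large absolute constant.

*Step 3: the second sum for $t\le t_0$.* Write $\mu_j-\mu_m=\int_0^{\mu_1-\mu_m}\mathbf 1\{\mu_j-\mu_m>w\}\,dw$. If $\mu_j-\mu_m>w\ge0$, then $\mu_j\ge\mu_m+\max\{w,\gamma\}$. By (14), (16) and (6), the contribution is at most
$$\sum_{k>m}\int_0^{\mu_1-\mu_m}\mathbb EN_k(\mu_m+\max\{w,\gamma\},t_0)\,dw\le C\ln\kappa\sum_{k>m}\int_0^{\mu_1-\mu_m}\Big(1+\frac{v_k^2}{(\Delta_k+\max\{w,\gamma\})^2}\Big)dw .$$
The last integral is at most $\mu_1-\mu_m+2v_k^2/(\Delta_k+\gamma)$, so the total is at most $C\Xi$.

*Step 4: the second sum for $t>t_0$.* Call user $k$ *low* if $\mu_k\le\mu_m$. Let $\mathcal F_t$ be the event that every low user satisfies
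$$U_{k,n}(t)<\mu_m+\gamma/2\ \text{ for all }n\ge\sqrt t,\qquad\hat\mu_{k,n}\ge\mu_k-3v_k\sqrt{\ln t}\ \text{ for all }2\le n\le t .$$
Apply (15) with horizon $t$ and $\Delta=\mu_m+\gamma/2-\mu_k$, noting that $n_*\le C\kappa^2\ln(\kappa t)\le\sqrt t$. Together with (8), this gives $P(\mathcal F_t^c)\le C\kappa^{11}t^{-2}$. The slots $t>t_0$ in which $\mathcal F_t$ fails thus cost at most $C(\mu_1-\mu_K)\le C\Xi$.

Assume $\mathcal F_t$. At most $m-1$ users are not low. So in every slot, the largest index among the low users belongs to a scheduled low user. If this index is at least $\mu_m+\gamma/2$ in a slot $t'\le t$, that user has fewer than $\sqrt t$ samples. This can happen in at most $K(\sqrt t+1)$ slots. Hence there is a slot $t'\in[t-2K\sqrt t,\,t]$ in which all low indices are below $\mu_m+\gamma/2$.

Fix a low user $k$, and let $n$ attain the minimum defining $U_k(t')$. The bonus in $U_{k,n}(t')$ is at most
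$$\mu_m+\gamma/2-\hat\mu_{k,n}\le3\gamma\kappa\sqrt{\ln t}/K .$$
Moreover, $x_{t,n}-x_{t',n}\le2\ln(t/t')\le8K/\sqrt t$. By Lemma 1(ii) and $x_{t',n}\ge1$, the bonus grows by a factor of at most $e^{32K/\sqrt t}$ between $t'$ and $t$. Therefore
$$U_k(t)\le U_{k,n}(t)<\mu_m+\gamma/2+C\gamma\kappa\sqrt{(\ln t)/t}\le\mu_m+\gamma .$$
On $\mathcal G_t$, each user that is not low has index at least $\mu_m+\gamma$. All such users are then scheduled, and the second sum in (1) vanishes in slot $t$. Adding the four steps proves the theorem. $\square$

By (6) and (7), $\Lambda(T)\le8\gamma\kappa^2\ln T$ and $\Xi\le2\gamma\kappa^2\ln\kappa$. Hence Algorithm 1 is uniformly good.

### 3.4. Lower Bound Based on a Hidden Path

The lower bound uses two changes of measure. The first is that of [5,7]. The second adds a path in a random direction and conditions on that path being faded. Mixing over random signs is a standard device in minimax testing [22], and the difficulty of detecting a weak spike in high dimension is known from [23].

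**Theorem 2.** *For each $T$, take an instance of the model of Section 2, such that $\ln\kappa=o(\ln T)$. The numbers $K,m,M$ and the covariances may all vary with $T$.*

*(a) Every uniformly good policy satisfies $R(T)\ge(1-o(1))\Lambda(T)$.*

*(b) Suppose also that $\min_{k:\mu_k<\mu_m}\Delta_k/v_k\to\infty$. Every uniformly good policy that observes only the energies $\|y_{k,n}\|^2$ satisfies*
$$R(T)\ge(1-o(1))\sum_{k:\,\mu_k<\mu_m}\frac{\Delta_k\ln T}{\ln(\Delta_k/v_k)} .$$

**Proof.** (a) Fix $\varepsilon\in(0,1)$ and a user $k$ with $\mu_k<\mu_m$. We drop the subscript $k$, and all estimates are uniform in $k$. Put $\ell=\ln T\ge2$ and $n=\lfloor(1-\varepsilon)\ell/J\rfloor$. By (6), $n\le T^{o(1)}$.

Let $\mathcal E$ be the event that this user is scheduled at most $n$ times by slot $T$. It is determined by the first $n$ estimates $Y$ of the user, the estimates of the other users, and the randomness of the policy. Let $P$ be the joint law of these data. By (1), and since $\varepsilon$ is arbitrary, it suffices to show that $P(\mathcal E)\to0$.

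Put $\tilde\Delta=\Delta+\gamma/\ell\le(1+1/\ell)\Delta$. Add to $\Sigma$ any positive semidefinite matrix of trace $\tilde\Delta$, and let $Q$ be the resulting law. The new instance has smallest gap $\gamma/\ell$ and condition number at most $4\ell\kappa$. In it, each slot that omits user $k$ costs at least $\gamma/\ell$. Uniform goodness gives $(T-n)Q(\mathcal E)\le T^{o(1)}$. Hence, uniformly in the added matrix,
$$Q(\mathcal E)\le e^{-(1-o(1))\ell}.\tag{17}$$
If $n=0$, then $P(\mathcal E)=Q(\mathcal E)$, so assume $n\ge1$.

*Case 1: $J=D$.* Let $\tilde D=D(\Sigma,\tilde\Delta)$. By Lemma 1(ii), $\tilde D\le(1+1/\ell)^2D$. Replace $\lambda_i$ by $\lambda_i(1+u_i)$, where $u$ attains $B(\Sigma,\tilde D)$. Under $P$, the log-likelihood ratio of one sample is
$$\sum_i\Big[\ln(1+u_i)-\frac{u_i\chi_i}{1+u_i}\Big],$$
with independent standard exponential $\chi_i$. Its mean is $\tilde D$, and its variance is at most $2\tilde D$ by (2). Chebyshev's inequality and (17) give
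$$P(\mathcal E)\le P\Big(\ln\frac{dP}{dQ}>\Big(1-\frac\varepsilon2\Big)\ell\Big)+e^{(1-\varepsilon/2)\ell}Q(\mathcal E)\to0 .$$

*Case 2: $J<D$.* By (6), $\ln(1+\ell\Delta^2/v^2)<\Delta^2/v^2$. Since $\ln(1+\ell w)\ge w$ on $[0,1]$, this forces $\Delta>v$. So $J\ge\frac12\ln\ell$ and $n=o(\ell)$.

In the eigenbasis of $\Sigma$, let $\mathbf a$ be the unit vector with entries $\zeta_i\lambda_i/v$, where the $\zeta_i$ are independent uniform signs. Add $\tilde\Delta\mathbf a\mathbf a^*$ to $\Sigma$, and let $\bar Q$ be the mixture of the resulting laws. It also satisfies (17). Under $\bar Q$, we can write
$$Y=Y_0+\sqrt{\tilde\Delta}\,\mathbf a\mathbf b^*,$$
where $Y_0$ has the original law, $\mathbf b\sim CN(0,I_n)$, and $Y_0,\mathbf a,\mathbf b$ are independent.

Let $\bar Q_{\mathbf b}$ be the law given $\mathbf b$. Multiply $Y$ on the right by a unitary matrix that aligns $\mathbf b$ with the first axis. This preserves $P$, and only the first column is then perturbed. For $\lambda_i>0$, its standardized entry $z_i$ is shifted by $\zeta_i\sqrt{w_i}$, where $w_i=\tilde\Delta\|\mathbf b\|^2\lambda_i/v^2$. Thus
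$$\frac{d\bar Q_{\mathbf b}}{dP}=\prod_ie^{-w_i}\cosh(2\sqrt{w_i}\operatorname{Re}z_i).$$
Under $P$, $2\sqrt{w_i}\operatorname{Re}z_i\sim N(0,2w_i)$. From $\ln\cosh s\ge s^2/2-s^4/12$, we obtain
$$\mathrm{KL}(P\|\bar Q_{\mathbf b})\le\sum_iw_i^2=\tilde\Delta^2\|\mathbf b\|^4/v^2 .\tag{18}$$

Put $\beta=v/(\tilde\Delta\sqrt n)\le1$. Let $\tilde Q$ be $\bar Q$ conditioned on $\max_j|b_j|^2\le\beta$, an event of probability $\pi\ge(\beta/2)^n$. By (18) and convexity, $\mathrm{KL}(P\|\tilde Q)\le n$. As $n\le\ell$ for large $T$,
$$\ln(1/\pi)\le n(J+\ln4)\le(1-\varepsilon+o(1))\ell .$$
Hence $\tilde Q(\mathcal E)\le\bar Q(\mathcal E)/\pi\le e^{-(\varepsilon-o(1))\ell}$. By (F5), $P(\mathcal E)\le(n+\ln2)/((\varepsilon-o(1))\ell)\to0$.

(b) Repeat Case 2 with $n=\lfloor(1-\varepsilon)\ell/\ln(\Delta/v)\rfloor=o(\ell)$. The spectrum of $\Sigma+\tilde\Delta\mathbf a\mathbf a^*$ does not depend on the signs, so neither does the law of the energies. We may therefore draw new signs for each sample without changing $\bar Q(\mathcal E)$. Take $\beta=v/\tilde\Delta$. Applying (18) to one column at a time gives $\mathrm{KL}(P\|\tilde Q)\le n$, while $\ln(1/\pi)\le n(\ln(\Delta/v)+\ln4)$. The conclusion follows as before. $\square$

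The alternatives above have the same $M$ as the original instance. So if $\ln M=o(\ln T)$, Theorem 2 also holds for policies whose guarantee in Section 2.2 contains an extra factor $M^{p_\alpha}$.

## 4. Comparison Results

Theorems 1 and 2 match whenever $\ln\kappa=o(\ln T)$ and $\Xi=o(\Lambda(T))$. Algorithm 1 then has $R(T)\sim\Lambda(T)$, and no uniformly good policy has a smaller leading term. This is the case, for any growth of $M$, if $\kappa$ is bounded and some suboptimal user has $J_k=o(\ln T)$.

For a fixed instance, (5) and (6) show that $J_k=D(\Sigma_k,\Delta_k)$ as soon as $\ln T\ge\|\Sigma_k\|_F^2/\|\Sigma_k\|^2$. The $O(\ln T)$ bound of [1] is thus replaced by
$$\lim_{T\to\infty}\frac{R(T)}{\ln T}=\sum_{k:\,\mu_k<\mu_m}\frac{\Delta_k}{D(\Sigma_k,\Delta_k)} .$$
Since $v_k\le\mu_k$, (6) also gives $J_k\ge\varphi(\Delta_k/\mu_k)$. This is the divergence between exponential laws with means $\mu_k$ and $\mu_m$. So $\Lambda(T)$ never exceeds the leading term of [10] for exponential rewards with the same means. It is also at most $4\ln T\sum_{\mu_k<\mu_m}(\Delta_k+v_k^2/\Delta_k)$, which is the order obtained in [12] for a single play.

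For growing arrays, take $K=2$, $m=1$, $\Sigma_2=I_M$ and $\Sigma_1=I_M+\Delta\mathbf a\mathbf a^*$, with a unit vector $\mathbf a$ and $\Delta=\sqrt{M\ln M}$. Then $\kappa\le6$ for $M\ge3$. We have $D(I_M,\Delta)\sim\frac12\ln M$: the upper bound is (6), and the lower bound follows from (4) with $c=\frac{1-\varepsilon}2\ln M$ and $a=\varepsilon/8$. With $\ell=\ln T$, the second rate in (5) is $\frac12\ln(1+\ell\ln M)$. Theorems 1 and 2 give Table 1.

**Table 1.** Leading terms of $R(T)/\Delta$. The last two columns concern uniformly good policies.

| Antennas $M$ | Classical formula $\ell/D$ | Optimum, attained by Algorithm 1 | Lower bound with energies only |
|---|---|---|---|
| $\lceil\ell\rceil$ | $2\ell/\ln\ell$ | $2\ell/\ln\ell$ | $2\ell/\ln\ln\ell$ |
| $\lceil\ell^2\rceil$ | $\ell/\ln\ell$ | $2\ell/\ln\ell$ | $2\ell/\ln\ln\ell$ |
| $\lceil e^{\sqrt\ell}\rceil$ | $2\sqrt\ell$ | $4\ell/(3\ln\ell)$ | $4\ell/\ln\ell$ |

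In the first two rows, Algorithm 1 improves by an unbounded factor on every uniformly good policy that uses only scalar rewards. In the second row, the classical formula is too small by a factor of two. In the third, it is too small by an unbounded factor.

## 5. Conclusions

For independent zero-mean Gaussian channel estimates, the centered Gram matrix gives a scheduling index whose regret is at most $(1+\varepsilon)\Lambda(T)$ plus a remainder that does not depend on the horizon. The constants do not depend on the number of antennas. When $\kappa=T^{o(1)}$, no uniformly good policy can lower the term $\Lambda(T)$.

The lower bound refers to the class of all covariances, so a BS that knows the array geometry or a power limit may do better. The constant $C_\varepsilon$ has not been optimized, the index costs more to compute than a scalar UCB, and we make no numerical claim for short horizons. As in Theorem 1 of [1], the regret measures channel energy. Extensions to spectral efficiency and to fading that is correlated across slots remain to be studied.
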